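# Arm elimination without self-similarity in a bandit problem with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A treatment that has been dropped for a subpopulation is often difficult to bring back. We ask what such irrevocable arm elimination can achieve in a two-armed bandit problem with covariates when the Hölder smoothness is unknown and no self-similarity is assumed. We show that a Lipschitz curve of regret exponents is attainable if and only if it satisfies an explicit family of pairwise inequalities. In dimension $d\ge2$, one elimination rule is minimax up to a logarithmic factor over any range of smoothness up to Lipschitz and all margin exponents up to one. In dimension one, and in every dimension for sufficiently large margin exponents, elimination rules can be forced to lose a power of the horizon. The boundary is governed by tolerant tests of even moments, and not by confidence bands.

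**MSC subject classifications:** Primary 62G08; secondary 62L05, 62G10.

**Keywords and phrases:** Contextual bandit, arm elimination, adaptation, tolerant testing, regret bound.

## 1. Introduction

In a bandit problem with covariates, a player sees the characteristics of a patient or a web user, selects an arm, and observes the reward of that arm only. A common way to play is to randomize among the arms that remain plausible for the given covariate, and to drop an arm permanently wherever it appears inferior. In the two-armed Gaussian problem without covariates, this commitment costs a constant factor in regret (Garivier, Kaufmann and Lattimore, 2016).

The nonparametric problem goes back to Yang and Zhu (2002). With horizon $N$, Hölder smoothness $\kappa$ and margin exponent $\alpha$, the minimax regret is of order $N^{1-\kappa(1+\alpha)/(2\kappa+d)}$, and elimination attains it when $\kappa$ is known (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). For unknown $\kappa$, Qian and Yang (2016) equip their randomized allocation with arm elimination (RAAE) algorithm with a selector based on Lepski (1990). They point out that an over-estimate of $\kappa$ can remove a good arm, and relate this to the nonexistence of adaptive confidence bands (Low, 1997). They exclude over-estimation through the self-similarity condition of Giné and Nickl (2010).

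Later work follows the same route. Gur, Momeni and Wager (2022) rule out adaptation between certain pairs of Hölder classes, and extend the positive result under self-similarity. Cai, Cai and Li (2024) and Ma and Cai (2025) use the condition in transfer learning and single-index problems. To our knowledge, all published guarantees of minimax adaptation to smoothness in this setting depend on it.

In this article, we ask whether arm elimination is really as hard as constructing a confidence band, and what it can achieve once self-similarity is removed. We characterize the attainable regret exponents by an algorithm and a matching lower bound for all elimination rules. The algorithm deliberately starts from an over-estimate of $\kappa$. It postpones each elimination for as long as its regret budget allows, and uses the additional data to test whether the elimination would be wrong on too large a set.

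Several ingredients come from elsewhere. Describing adaptation by curves of exponents follows Locatelli and Carpentier (2018) and Hadiji (2019), who treat a continuum of arms. Foster, Krishnamurthy and Luo (2019) exploit, in linear bandits, the fact that misspecification can be detected before it can be estimated. Bull and Nickl (2013) and Carpentier (2013) test smoothness in integral norms. Unbiased estimation of even powers and moment-matching priors are tools of norm estimation and tolerant testing (Lepski, Nemirovski and Spokoiny, 1999; Ingster, 2001; Canonne et al., 2022; Kania et al., 2025). Our contribution is to show that these tests determine the regret of elimination, and to find the resulting exponents.

Section 2 formulates the problem. Sections 3 and 4 give the algorithm and its smoothness check. Section 5 states the regret bounds, and section 6 returns to confidence bands. Appendix A contains the proofs, and Appendix B works out a univariate example.

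## 2. Problem setup

Let $(X_i,Y_{1,i},Y_{2,i})$, $i\ge1$, be i.i.d. The covariate has an unknown density $p$ on $[0,1]^d$. The rewards lie in $[0,1]$ and have conditional means $f_1(X_i)$ and $f_2(X_i)$.

Before round $i$, a rule $\eta$ chooses a function $\eta_i(\cdot)$ from its past observations and auxiliary randomness. It then sees $X_i$, pulls arm $I_i=1$ with probability $\eta_i(X_i)$ and arm 2 otherwise, and observes $Y_{I_i,i}$. The horizon $N$ is known, and the cumulative regret is

$$R_N(\eta)=\sum_{i=1}^N\big(\max\{f_1(X_i),f_2(X_i)\}-f_{I_i}(X_i)\big).$$

**Definition 2.1.** A rule is an *elimination rule with floor* $\pi\in(0,1/2]$ if, for all $i$ and $x$, we have $\eta_i(x)\in\{0,1\}\cup[\pi,1-\pi]$, and $\eta_i(x)\in\{0,1\}$ implies $\eta_{i+1}(x)=\eta_i(x)$.

The timing and shape of the eliminations are unrestricted. RAAE is such a rule, for any user-specified regression method, once its forced sampling is done by coin tosses.

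Fix $0<\kappa_*<\kappa^*\le1$, $0\le\alpha^*\le1/\kappa^*$, $\rho,c_0>0$ and $0<\underline c\le1\le\bar c$. The restriction on $\alpha^*$ is the usual one, since for $\alpha\kappa>1$ the best arm does not vary with $x$ (Gur, Momeni and Wager, 2022). Let $\Sigma(\kappa,\rho)$ be the class of functions with $|f(x)-f(x')|\le\rho\|x-x'\|^\kappa$, where $\|\cdot\|$ is the sup-norm. For $\kappa\in[\kappa_*,\kappa^*]$ and $\alpha\in[0,\alpha^*]$, let $\mathcal P(\kappa,\alpha)$ be the class of problems satisfying the following conditions.

**Assumption 2.1.** *The functions $f_1$, $f_2$ and $p$ belong to $\Sigma(\kappa,\rho)$, and $\underline c\le p\le\bar c$.*

**Assumption 2.2.** *$P(0<|f_1(X)-f_2(X)|\le t)\le c_0t^\alpha$ for all $t>0$.*

Write $A=1+\alpha^*$, $L=\log N$, and $|S|$ for the Lebesgue measure of a set $S$. We work with $g=p(f_1-f_2)$, because pulling the inferior arm on $S$ costs $\int_S|g|$ per round. With $\rho_1=(2\bar c+1)\rho$ and $c_1=c_0\underline c^{-A}$,

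$$|g|\le\bar c,\qquad g\in\Sigma(\kappa,\rho_1),\qquad |\{0<|g|\le t\}|\le c_1t^\alpha. \tag{2.1}$$

For $\kappa\le\kappa'$, put $\omega=\omega(\kappa)=d/\kappa-\alpha^*\ge0$ and $\delta=2(\kappa'/\kappa-1)$. Define

$$F_j=\frac{A+j\delta}{1+\omega-\frac{\omega/2-j\delta}{j+1}},\qquad
\Lambda(\kappa,\kappa')=\min\Big\{\frac{A+\omega/2}{1+\omega},\ \inf_{j:\,j\delta\le\omega/2}F_j\Big\}, \tag{2.2}$$

where $j$ ranges over nonnegative integers.

**Definition 2.2.** A *target* is a nonincreasing Lipschitz function $\theta:[\kappa_*,\kappa^*]\to(0,1]$. It is *feasible* if

$$1-\theta(\kappa)\le\theta(\kappa')\,\Lambda(\kappa,\kappa')\quad\text{for all }\kappa_*\le\kappa\le\kappa'\le\kappa^*. \tag{2.3}$$

We will show that elimination can achieve regret $N^{\theta(\kappa)}$, up to logarithms, on every $\mathcal P(\kappa,\alpha^*)$ exactly when $\theta$ is feasible.

## 3. Algorithm

Fix a feasible target $\theta$ with Lipschitz constant $\ell>0$. Set

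$$\Delta(n,\beta)=\Big(\frac{N^{\theta(\beta)}}{n}\Big)^{1/A},\qquad H=\Big\lceil\frac{\log_2N}{\kappa_*}\Big\rceil,\qquad K=2\Big\lceil\frac{A\ell}{2\theta(\kappa^*)}\Big\rceil,$$

and let $J$ be the smallest odd integer exceeding $8(d/\kappa_*+3)L$. A *bin* is a dyadic cube. The algorithm maintains the region $\mathcal A$ where both arms are active, a block length $n$, a working smoothness $\hat\kappa$ and a bin width $\hat h$.

**Step 0.** Set $\mathcal A=[0,1]^d$, $n=1$, $\hat\kappa=\kappa^*$ and $\hat h=1$.

**Step 1.** Begin a stage. Put $\Delta=\Delta(n,\hat\kappa)$. While $\hat h>\Delta^{1/\hat\kappa}$, halve $\hat h$. Play $(K+1)J$ blocks of $n$ rounds each. If $X_i\notin\mathcal A$, pull the surviving arm. Otherwise toss a fair coin, and record $Z_i=2Y_{1,i}$ or $Z_i=-2Y_{2,i}$ according to the arm pulled.

**Step 2.** For each bin $B\subseteq\mathcal A$ of width $h\in[2^{-H},\hat h]$ and each block $l$, compute

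$$\hat g_B^{(l)}=\frac1{nh^d}\sum_{i\in\text{block }l}Z_iI(X_i\in B).$$

Let $\hat g_B$ be the median over the first $J$ blocks. For each $s\in\{L^3\Delta,2L^3\Delta,4L^3\Delta,\dots\}$ with $s\le\bar c$, define the *layer* $\mathcal E_s$ as the union of the bins $B\subseteq\mathcal A$ of width $\hat h$ with $3s\le|\hat g_B|<6s$.

**Step 3.** Run the smoothness check of section 4.

- **Step 3.1.** If it rejects, replace $\hat\kappa$ by $\max\{\hat\kappa-1/L,\kappa_*\}$.
- **Step 3.2.** If it accepts, then in each bin of width $\hat h$ in each layer, eliminate arm 2 if $\hat g_B>0$ and arm 1 otherwise. Remove the layers from $\mathcal A$ and double $n$.

**Step 4.** Return to Step 1. Stop as soon as $N$ rounds have been played.

In every stage $n\le N$, so $\Delta\ge1/N$ and $\hat h\ge2^{-H}$. Since $\hat h$ never increases, $\mathcal A$ is always a union of bins of width $\hat h$. The algorithm is an elimination rule with floor $1/2$. It does not use $\kappa$, $\alpha$, $c_0$ or $p$.

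## 4. Smoothness check

Let $g_B$ be the average of $g$ over $B$. For a bin $B\subseteq\mathcal A$ of width $h\in[2^{-H},\hat h)$ with parent $B^+$, put

$$D_B=g_B-g_{B^+},\quad \hat D_B^{(l)}=\hat g^{(l)}_B-\hat g^{(l)}_{B^+},\quad b_h=2\rho_1h^{\hat\kappa},\quad \sigma_h^2=\frac{4\bar c}{nh^d}.$$

By (2.1), $|D_B|\le2\rho_1h^\kappa$. Thus $b_h$ is the fluctuation permitted by the working smoothness.

For a nonempty layer $\mathcal E_s$, a width $h$ as above and an even $k\in[2,K]$, let $S=\sum_BD_B^k$. The sum runs over the $M=|\mathcal E_s|h^{-d}$ bins of width $h$ in the layer. Divide the last $KJ$ blocks into $J$ groups of $K$. In each group compute $\sum_B\prod_l\hat D_B^{(l)}$, the product being over the first $k$ blocks of the group. Let $\hat S$ be the median of these $J$ numbers.

The check accepts if, for all the bins $B$ and triples $(s,h,k)$ just described,

$$|\hat g_B-\hat g_{B^+}|\le b_h+4\sigma_h,\qquad \hat S\le\tfrac32Mb_h^k+C_0\sqrt M\sigma_h^k, \tag{4.1}$$

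where $C_0=2^{K(d+K+1)}$. The first comparison is of Lepski's type. The second detects many irregular bins that are individually invisible.

From now on, $C$ denotes constants that do not depend on $N$ or on the particular problem, and

$$r_N=N^{-(1-\theta(\kappa))(1+\alpha)/A}.$$

**Proposition 4.1.** *For all sufficiently large $N$ and every problem in $\mathcal P(\kappa,\alpha)$, the following hold with probability at least $1-1/N$.*

1. *There are at most $CL$ stages, and $\hat\kappa>\kappa-1/L$ throughout.*
2. *During a stage with block length $n$, $\sup_{\mathcal A}|g|\le CL^3\Delta(n,\kappa)$.*
3. *In each layer of an accepting stage, the integral of $|g|$ over the points where the better arm is eliminated is at most $CL^{3+\alpha}r_N$.*

The proposition gives no upper bound on $\hat\kappa-\kappa$. Its last assertion says that an over-estimate which survives the check does little damage.

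## 5. Finite-time regret analysis

**Theorem 5.1.** *Let $\theta$ be feasible. For all $N\ge3$, $\kappa\in[\kappa_*,\kappa^*]$ and $\alpha\in[0,\alpha^*]$, the algorithm of section 3 satisfies*

$$\sup_{\mathcal P(\kappa,\alpha)}ER_N(\eta)\le C\,N^{1-(1-\theta(\kappa))\frac{1+\alpha}{1+\alpha^*}}(\log N)^{5+3\alpha},$$

*with $C$ independent of $N$, $\kappa$ and $\alpha$.*

For the converse, the margin constant must allow the arms to cross. We assume in the remaining statements that

$$c_0\ge d\,\big(132/\min\{\rho,1\}\big)^{\alpha^*}. \tag{5.1}$$

**Theorem 5.2.** *Let $\kappa_*\le\kappa\le\kappa'\le\kappa^*$ and $0<\vartheta'\le\vartheta\le1$. Suppose that elimination rules with a common floor, one for each $N$, have maximal mean regret at most $N^{\vartheta+o(1)}$ on $\mathcal P(\kappa,\alpha^*)$ and at most $N^{\vartheta'+o(1)}$ on $\mathcal P(\kappa',\alpha^*)$. Then*

$$1-\vartheta\le\vartheta'\Lambda(\kappa,\kappa').$$

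Together the theorems give the characterization.

**Corollary 5.1.** *Let $\theta$ be a target. Elimination rules with a fixed floor can attain maximal mean regret $N^{\theta(\kappa)}(\log N)^{O(1)}$ on all the classes $\mathcal P(\kappa,\alpha^*)$ simultaneously if and only if $\theta$ is feasible.*

**Remark 5.1.** The formula for $\Lambda$ can be read informally as follows. A rule with budget $N^{\theta(\kappa')}$ must resolve a gap $a=N^{-u}$ on a set of volume $a^{\alpha^*}$ by time $N^{\theta(\kappa')}a^{-A}$. A $\kappa$-smooth function can reverse this gap in any of $N^{\omega u}$ small cells. At that time each cell has squared signal-to-noise ratio $N^{-m}$, where $m=(1+\omega)u-\theta(\kappa')$.

A fraction $q$ of reversed cells goes unnoticed under two conditions. Fluctuations of smoothness $\kappa'$ must imitate its first $2j$ moments, which requires $q\lesssim N^{-j\delta u}$. Noise must hide the next even moment, which requires $q\lesssim N^{-\omega u/2+(j+1)m}$. The largest resulting per-round loss $qa^A$ is $N^{-\theta(\kappa')\Lambda}$.

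Call a sequence of rules *adaptive* if its mean regret is at most $N^{1-\kappa(1+\alpha)/(2\kappa+d)}(\log N)^{O(1)}$ on every $\mathcal P(\kappa,\alpha)$ with $\kappa\in[\kappa_*,\kappa^*]$ and $\alpha\in[0,\alpha^*]$. By the two theorems, adaptive elimination rules with a fixed floor exist if and only if

$$\theta_0(\kappa)=1-\frac{\kappa A}{2\kappa+d}$$

is feasible.

**Corollary 5.2.**

1. *Adaptive elimination rules exist if $d\ge2$ and $(1+\alpha^*)^3\le2(1+d/\kappa^*-\alpha^*)^2$. This includes all cases with $d\ge2$ and $\alpha^*\le d^2/2-1$.*
2. *They do not exist if $(\alpha^*)^3\ge25(d/\kappa^*)^2$ and $\kappa_*\le\kappa^*/2$. The first condition holds when $\alpha^*=1/\kappa^*\ge25d^2$.*
3. *They do not exist if $d=\alpha^*=\kappa^*=1$, however close $\kappa_*$ is to 1.*

For $d\ge2$ and $\kappa_*\le\kappa^*/2$, the transition therefore occurs at a margin exponent of order $(d/\kappa^*)^{2/3}$.

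## 6. Discussion

The analogy that Qian and Yang (2016) draw with confidence bands is accurate for rules that are required to avoid wrong eliminations. A two-point argument in the style of Low (1997) shows that such rules do not adapt at all.

**Proposition 6.1.** *Suppose that, for every problem in $\mathcal P(\kappa_*,\alpha^*)$, an elimination rule with floor $\pi$ has probability at least $3/4$ of eliminating a strictly better arm only on a null set. Then its maximal mean regret on the smoothest class $\mathcal P(\kappa^*,\alpha^*)$ is at least $C^{-1}\pi N^{\theta_0(\kappa_*)}$.*

An adaptive elimination rule must therefore sometimes discard the better arm for part of the population. Self-similarity allows these mistakes to be avoided. Minimizing regret only requires their total cost to be controlled, and (2.3) says when that is possible.

Our setting is narrower than that of Qian and Yang (2016) in several respects. We treat two arms with bounded rewards, use an upper bound on the margin exponent, and require the unknown density to be as smooth as the rewards. We do not know whether (2.3) remains sufficient for arbitrary bounded densities. Theorem 5.2 makes no claim about rules that may reinstate an arm, and the logarithmic factor in Theorem 5.1 has not been optimized.

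## Appendix A: Lemmas and proofs

Throughout, $N$ is sufficiently large. The remaining values of $N$ in Theorem 5.1 are covered by enlarging $C$. We begin with two lemmas.

**Lemma A.1.** *For $\vartheta'>0$, the number $\vartheta'\Lambda(\kappa,\kappa')$ is the infimum of*

$$Au+\max\{j\delta u,\ \omega u/2-(j+1)m\}$$

*over integers $j\ge0$ and reals $u$ with $m:=(1+\omega)u-\vartheta'\ge0$. Moreover, if $\theta$ is feasible, $\beta\in[\kappa_*,\kappa^*]$ and $1\le n\le N$, then*

$$1-\theta(\beta)\le\frac{A\theta(\beta)}{1+\omega(\beta)},\qquad \Delta(n,\beta)\ge n^{-\beta/(2\beta+d)}. \tag{A.1}$$

*Proof.* By homogeneity take $\vartheta'=1$. If $j\delta>\omega/2$, the expression is at least $(A+\omega/2)/(1+\omega)$. Otherwise it is convex and piecewise linear in $u$, and tends to infinity. Its minimum is either at $m=0$, with value $(A+\omega/2)/(1+\omega)$, or where the two entries of the maximum agree, with value $F_j$.

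When $\kappa=\kappa'=\beta$, letting $j\to\infty$ gives $\Lambda=A/(1+\omega(\beta))$. This proves the first inequality in (A.1), which is equivalent to $(1-\theta(\beta))/A\le\beta/(2\beta+d)$. The second follows from $\Delta(n,\beta)\ge n^{-(1-\theta(\beta))/A}$. □

**Lemma A.2.** *With probability at least $1-1/N$, all the estimates in all completed stages satisfy*

$$|\hat g_B-g_B|\le2\sigma_h,\qquad |\hat S-S|\le S/2+C_0\sqrt M\sigma_h^k. \tag{A.2}$$

*Proof.* Given the past, the observations within a stage are i.i.d. The estimates $\hat g_B^{(l)}$ and $\hat D_B^{(l)}$ are unbiased with variance at most $\sigma_h^2$. For the latter, use $|Z_i|\le2$ and $\int(I_B/|B|-I_{B^+}/|B^+|)^2\le h^{-d}$.

Condition also on the first $J$ blocks, which fixes the layers. In one group let $T_B=\prod_l\hat D_B^{(l)}$, so that $ET_B=D_B^k$. If $B$ and $B'$ have different parents, then

$$E(T_BT_{B'})=(1-1/n)^k(D_BD_{B'})^k.$$

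Their covariance is nonpositive because $k$ is even. Each parent has $2^d$ children, so

$$\operatorname{Var}\sum_BT_B\le2^d\sum_B\big\{(D_B^2+\sigma_h^2)^k-D_B^{2k}\big\}\le2^{d+k}\big(M\sigma_h^{2k}+\sigma_h^2S^{2-2/k}\big).$$

With $c=2^{d+k}$, twice the standard deviation is at most $c\sqrt M\sigma_h^k+c\sigma_hS^{1-1/k}$. Considering whether $S^{1/k}\ge2c\sigma_h$ shows that the last term is at most $S/2+(2c\sigma_h)^k/2$. Twice the standard deviation is thus at most $S/2+C_0\sqrt M\sigma_h^k$.

By Chebyshev's inequality, a single block or group violates its bound in (A.2) with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}$. There are at most $N$ stages and $CN^{d/\kappa_*}$ estimates per stage, so a union bound finishes the proof. □

### A.1. Proof of Proposition 4.1

Work on the event of Lemma A.2.

*Assertion 1.* If $\hat\kappa\le\kappa$, then $|D_B|\le b_h$, and (A.2) implies (4.1). Rejection therefore requires $\hat\kappa>\kappa$. There are at most $L+1$ rejections and $\log_2N+1$ acceptances, and the assertion follows.

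*Preliminary bounds.* Consider any completed stage. If $\hat h$ was last changed with parameters $(n',\beta)$, then $n'\le n$ and $\beta\ge\hat\kappa$. By (A.1),

$$\hat h\ge\tfrac12\Delta(n',\beta)^{1/\beta}\ge\tfrac12n^{-1/(2\beta+d)},\qquad \Delta\ge\Delta(n,\beta)\ge n^{-\beta/(2\beta+d)}.$$

If $\hat h=1$, the final bounds hold with $\beta=\hat\kappa$. Hence $n\hat h^d\Delta^2\ge2^{-d}$, and so $2\sigma_{\hat h}\le L^3\Delta$.

Let $\bar g(x)$ be the average of $g$ over the bin of width $\hat h$ containing $x$. On $\mathcal E_s$, the function $\bar g$ has the sign of its estimate, and $2s\le|\bar g|\le7s$. The same calculation, together with $|g|\le\bar c$, shows that the restriction $s\le\bar c$ in Step 2 omits no bin. Thus $|\bar g|\le4L^3\Delta$ on the part of $\mathcal A$ outside the layers.

Write $D_h(x)=D_B$ for the bin $B$ of width $h$ containing $x$. Since $2^{-H\kappa}\le1/N$, telescoping gives

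$$|g(x)-\bar g(x)|\le\sum_{2^{-H}\le h<\hat h}|D_h(x)|+\rho_1/N. \tag{A.3}$$

In an accepting stage, (4.1) and (A.2) also give

$$|D_B|\le b_h+8\sigma_h,\qquad S\le3Mb_h^k+4C_0\sqrt M\sigma_h^k. \tag{A.4}$$

*Assertion 2.* For $n=1$, use $|g|\le\bar c$. Otherwise consider the last accepting stage, whose block length was $n/2$. In (A.3), apply (A.4) for $h\ge n^{-1/(2\kappa+d)}$, and $|D_h|\le2\rho_1h^\kappa$ for smaller $h$. Since $\sum_hb_h\le C\Delta$, the points that remain active satisfy

$$|g(x)|\le C\big(L^3\Delta+n^{-\kappa/(2\kappa+d)}\big).$$

Assertion 1 gives $\theta(\hat\kappa)\le\theta(\kappa)+\ell/L$, so $\Delta\le C\Delta(n,\kappa)$. Now apply (A.1).

*Assertion 3.* Fix a nonempty layer $\mathcal E_s$ of an accepting stage, and let $V=|\mathcal E_s|$. All its wrong eliminations lie in

$$\mathcal W=\{x\in\mathcal E_s:|g(x)-\bar g(x)|\ge2s\}.$$

Since $\rho_1/N\le s$, (A.3) gives $\max_h|D_h|\ge|g-\bar g|/(2H)$ on $\mathcal W$. There, consequently, $\max_h|D_h|\ge s/H$ and $|g|\le9H\max_h|D_h|$.

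For $y\in\{s/H,2s/H,4s/H,\dots\}$ with $y\le2\bar c$, put

$$v(h,y)=\big|\{x\in\mathcal E_s:|D_h(x)|\ge y,\ 0<|g(x)|\le18Hy\}\big|.$$

These sets, at most $CL^2$ in number, cover $\mathcal W\cap\{g\ne0\}$. If there are none, or all are null, we are done. Otherwise choose $(h,y)$ maximizing $y\,v(h,y)$, and write $v=v(h,y)>0$. Then

$$\int_{\mathcal W}|g|\le CL^3yv. \tag{A.5}$$

Let $a=y/\max\{2\rho_1,32\sqrt{\bar c}\}$. As $y\ge L^3\Delta/H$, we have $a\ge\Delta>h^{\hat\kappa}$ and $b_h\le2\rho_1\Delta\le y/2$. Some bin has $|D_B|\ge y$. Smoothness therefore gives $a\le h^\kappa$, and (A.4) gives $y\le16\sigma_h$, whence $nh^da^2\le1$.

We may thus write $a=h^\beta=N^{-u}$ with $\kappa\le\beta<\hat\kappa$ and $u>0$. Take $\omega$ and $\delta$ for the pair $(\beta,\hat\kappa)$, and let $m=(1+\omega)u-\theta(\hat\kappa)$. Then $h^d=a^{\alpha^*+\omega}$ and $nh^da^2=N^{-m}(a/\Delta)^A$. It follows that $m\ge0$ and

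$$(\sigma_h/y)^2\le N^m(\Delta/a)^A,\qquad (b_h/y)^2\le N^{-\delta u},\qquad h^d\le a^\alpha N^{-\omega u}. \tag{A.6}$$

Put $z=1-\theta(\beta)-Au$. We claim that

$$v\le CL^\alpha a^\alpha N^{-\max\{z,0\}}. \tag{A.7}$$

For $z\le0$ this follows from the margin bound in (2.1), so assume $z>0$. Feasibility and Lemma A.1 give

$$z\le\max\{j\delta u,\ \omega u/2-(j+1)m\}\quad\text{for every }j\ge0. \tag{A.8}$$

By Markov's inequality and (A.4), for even $k\in[2,K]$,

$$v\le3V(b_h/y)^k+4C_0\sqrt{Vh^d}\,(\sigma_h/y)^k. \tag{A.9}$$

On $\mathcal E_s\setminus\mathcal W$ we have $|g|\le9s$. Hence

$$2sV\le\int_{\mathcal E_s}|g|\le c_1(9s)^{1+\alpha}+CL^3yv,$$

which leaves two cases.

*Case 1: $V\le Cs^\alpha$.* Since $s\le Hy$, we have $V\le CL^\alpha a^\alpha$. Choose the integer $j\ge0$ with $j\delta u<z\le(j+1)\delta u$. From (A.1) and $m\ge0$,

$$z\le\frac{A\ell(\hat\kappa-\beta)}{1+\omega},\qquad \delta u\ge\frac{2(\hat\kappa-\beta)\theta(\kappa^*)}{1+\omega}.$$

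Thus $j<A\ell/(2\theta(\kappa^*))$, and $k=2j+2\le K$. By (A.8), $z\le\omega u/2-(j+1)m$. Substituting (A.6) in (A.9) yields

$$v\le CL^\alpha a^\alpha\big(N^{-(j+1)\delta u}+N^{-\omega u/2+(j+1)m}\big)\le CL^\alpha a^\alpha N^{-z}.$$

*Case 2: $V\le CL^3yv/s$.* Take $k=2$. The first term in (A.9) is at most $CL^3v\Delta^2/(sy)\le Cv/L^2\le v/2$. Therefore $v^2\le CVh^d(\sigma_h/y)^4$. Using $L^3y/s\le Ca/\Delta$ and (A.6), we obtain

$$v\le C(\Delta/a)^{2A-1}a^\alpha N^{-\omega u+2m}\le Ca^\alpha N^{-2z}.$$

The last step uses $\Delta\le a$ and (A.8) with $j=0$.

This proves (A.7). Finally, since $(1+\alpha)/A\le1$ and $\theta(\beta)\le\theta(\kappa)$,

$$(1+\alpha)u+\max\{z,0\}\ge\frac{1+\alpha}A(Au+z)\ge\frac{1+\alpha}A(1-\theta(\kappa)).$$

Thus $yv\le CL^\alpha r_N$, and (A.5) completes the proof. □

### A.2. Proof of Theorem 5.1

Given the past, the mean regret of a round is $\frac12\int_{\mathcal A}|g|+\int_{\mathcal M}|g|$, where $\mathcal M$ is the set on which the better arm has been eliminated. This quantity is at most 1. The exceptional event of Proposition 4.1 therefore contributes at most $1\le Nr_N$ to its expected sum.

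Outside that event, assertion 2 and (2.1) bound the sum of the first term over one stage by

$$CLn\big(L^3\Delta(n,\kappa)\big)^{1+\alpha}\le CL^{4+3\alpha}Nr_N.$$

Here we used that $n\Delta(n,\kappa)^{1+\alpha}$ is nondecreasing in $n$. There are at most $CL$ stages and $CL^2$ layers in total. By assertion 3, the second term is at most $CL^{5+\alpha}r_N$ in every round. Adding these bounds proves the theorem. □

### A.3. Proof of Theorem 5.2

We first construct the problems. Let $c_2=\min\{\rho,1\}/66$. For $a\in(0,1)$, put

$$\Delta=c_2a,\qquad w=a^{\alpha^*}/2,\qquad h=a^{1/\kappa}/2\le w,\qquad b=c_2a^{\kappa'/\kappa}/2\le\Delta/2.$$

Place $M=\lfloor w/h\rfloor\lfloor1/h\rfloor^{d-1}\asymp a^{-\omega}$ disjoint cubes $B$ of width $h$ in $\{x_1\le w\}$. Let $U$ be the union of the concentric cubes of width $h/2$, so that $|U|\asymp a^{\alpha^*}$.

With $\tau_B(x)=\operatorname{dist}(x,\mathbb R^d\setminus B)/h$, define

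$$\psi_B=\tfrac12+\tfrac12\operatorname{sgn}(8\tau_B-1)\min\{|8\tau_B-1|,1\}^{\kappa^*},$$

$$g_\xi(x)=\Delta\min\{1,(2-x_1/w)_+\}^{\kappa^*}+\sum_B\xi_B\psi_B(x).$$

The function $\psi_B$ vanishes outside $B$ and equals 1 on $U\cap B$. Problem $\xi$ has $p\equiv1$ and conditionally independent Bernoulli rewards with means $f_1=1/2$ and $f_2=1/2-g_\xi$.

**Lemma A.3.** *If all $\xi_B\in[-b,b]\cup\{\pm2\Delta\}$, then problem $\xi$ belongs to $\mathcal P(\kappa,\alpha^*)$. If all $|\xi_B|\le b$, it belongs to $\mathcal P(\kappa',\alpha^*)$.*

*Proof.* We have $|g_\xi|\le3\Delta\le1/22$. For $\beta\le\kappa^*$, the first term of $g_\xi$ has $\beta$-Hölder constant at most $\Delta w^{-\beta}\le2c_2$. Each $\psi_B$ has constant at most $8h^{-\beta}$. As the cubes are disjoint, the sum has constant at most $16h^{-\beta}\max_B|\xi_B|$. The total is at most $66c_2\le\rho$, with $\beta=\kappa$ in the first case and $\beta=\kappa'$ in the second.

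For $t<\Delta/2$, the set $\{0<|g_\xi|\le t\}$ lies within the strip $\{w\le x_1\le2w\}$ and the cubes with $\xi_B=-2\Delta$. Its measure is $w(t/\Delta)^{1/\kappa^*}$ in the strip, and at most $(d/2)h^d(t/\Delta)^{1/\kappa^*}$ in each such cube. Since $Mh^d\le w$ and $\alpha^*\le1/\kappa^*$, the total is at most $d(t/c_2)^{\alpha^*}$. For $t\ge\Delta/2$, the measure is at most $2w\le(2t/c_2)^{\alpha^*}$. Now use (5.1). □

Suppose the theorem fails. By Lemma A.1 and continuity, there are $j$, $u$ and $\epsilon$, with $m=(1+\omega)u-\vartheta'>\epsilon>0$, such that

$$Au+z<1-\vartheta,\quad\text{where } z=\max\{j\delta u,\ \omega u/2-(j+1)m\}+(j+2)\epsilon. \tag{A.10}$$

Take $a=N^{-u}$, $q=N^{-z}$ and $n=\lceil N^{\vartheta'+Au+\epsilon}\rceil$. Then

$$n=o(N),\qquad nh^d\Delta^2\asymp N^{\epsilon-m}\to0. \tag{A.11}$$

**Lemma A.4.** *There are distributions $\nu_0$ on $[-b,b]$ and $\nu_1$ on $[-b,b]\cup\{\pm2\Delta\}$, with $\nu_1\{-2\Delta\}=q/2$, that have the following property. Let $Q_0$ and $Q_1$ be the laws of $(X_i,Y_{1,i},Y_{2,i})_{i\le n}$ when the $\xi_B$ are i.i.d. from $\nu_0$ and $\nu_1$, respectively. Then the total variation distance between $Q_0$ and $Q_1$ tends to zero.*

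*Proof.* Put $t_i=(i+1)/(j+1)$ for $0\le i\le j$, and $t_*=(2\Delta/b)^2=16N^{\delta u}$. Lagrange interpolation gives weights with $|\lambda_i|\le((j+1)t_*)^j$ such that $P(t_*)=\sum_i\lambda_iP(t_i)$ for all polynomials $P$ of degree at most $j$.

Both distributions are symmetric. Under $\nu_0$, let $(\xi/b)^2$ be uniform on the $t_i$. Under $\nu_1$, give it mass $1/(j+1)-q\lambda_i$ at $t_i$ and mass $q$ at $t_*$. These masses sum to one, and they are nonnegative because $qt_*^j\to0$. The difference $\mu_k$ between the $k$th moments of $\nu_1$ and $\nu_0$ vanishes for $k<k_0:=2j+2$. For $k\ge k_0$,

$$|\mu_k|\le q(2\Delta)^k+Cq\,t_*^jb^k\le Cq(2\Delta)^k.$$

Condition on the covariates. The rewards in different cubes are then independent under both laws. Consider a cube with $n_B$ observations. Relative to $\xi_B=0$, its likelihood ratio is $\prod_i(1+\xi_B\zeta_i)$, where

$$\zeta_i=-\psi_B(X_i)\frac{Y_{2,i}-(1/2-\Delta)}{1/4-\Delta^2}.$$

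Under $\xi_B=0$, the $\zeta_i$ are independent, centered and bounded by 3 in absolute value.

Let $\mathcal L_0$ and $\mathcal L_1$ be the averages of this ratio under $\nu_0$ and $\nu_1$, and put $t=36\Delta^2$. Pairing $\xi_B$ with $-\xi_B$ and using the arithmetic-geometric mean inequality gives

$$\mathcal L_0\ge(1-9b^2)^{n_B/2}\ge(1+t)^{-n_B}.$$

Products of the $\zeta_i$ over distinct index sets are orthogonal. The conditional chi-square divergence in this cube is therefore

$$E_{\xi_B=0}\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0}\le(1+t)^{n_B}\sum_{k\ge k_0}\binom{n_B}k9^k\mu_k^2\le Cq^2t^{k_0}\binom{n_B}{k_0}(1+t)^{2n_B}.$$

The count $n_B$ is binomial with parameters $n$ and $h^d$. With $y=(1+t)^2$, (A.11) gives

$$E\binom{n_B}{k_0}y^{n_B}=\binom n{k_0}(h^dy)^{k_0}\big(1+h^d(y-1)\big)^{n-k_0}\le C(nh^d)^{k_0}.$$

Kullback–Leibler divergence adds over the cubes and is bounded by chi-square divergence. Hence

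$$\mathrm{KL}(Q_1\|Q_0)\le CMq^2(nh^d\Delta^2)^{2j+2}\le CN^{\omega u-2z+(2j+2)(\epsilon-m)}\le CN^{-2\epsilon}.$$

Pinsker's inequality finishes the proof. □

We now derive the contradiction. Let $E_0$ and $E_1$ denote expectation under the two priors, and let

$$\mathcal S=\{x\in U:\eta_{n+1}(x)=1\}.$$

This set is a function of the first $n$ triples and the auxiliary randomness. For $x\in U\setminus\mathcal S$, Definition 2.1 gives $\eta_i(x)\le1-\pi$ for all $i\le n$. Under $\nu_0$ we have $g_\xi\ge\Delta/2$ on $U$, so

$$\tfrac12n\pi\Delta\,E_0|U\setminus\mathcal S|\le N^{\vartheta'+o(1)}.$$

Since $n\Delta|U|\asymp N^{\vartheta'+\epsilon}$, it follows that $E_0|\mathcal S|/|U|\to1$. By Lemma A.4, $E_1|\mathcal S|/|U|\to1$ as well.

Changing one coordinate $\xi_B$, with the others fixed, changes the law of the first $n$ triples by at most $Cnh^d\Delta^2=o(1)$ in Kullback–Leibler divergence. The coordinates are independent, so Pinsker's inequality gives, uniformly in $B$,

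$$E_1\big(|\mathcal S\cap B|\ \big|\ \xi_B=-2\Delta\big)\ge E_1|\mathcal S\cap B|-o(1)|U\cap B|.$$

When $\xi_B=-2\Delta$, arm 2 is better by $\Delta$ on $U\cap B$, yet it is never pulled on $\mathcal S$ after time $n$. Therefore

$$E_1R_N(\eta)\ge(N-n)\Delta\,\frac q2\,\big(E_1|\mathcal S|-o(1)|U|\big)\ge C^{-1}N^{1-Au-z}.$$

By Lemma A.3 and (A.10), this contradicts the assumed bound on $\mathcal P(\kappa,\alpha^*)$. □

### A.4. Proofs of Corollary 5.2 and Proposition 6.1

*Proof of Corollary 5.2.* Write $\gamma=d/\kappa$, $\gamma'=d/\kappa'$ and $\omega'=\omega(\kappa')$. Since $\theta_0(\kappa)=(1+\omega)/(A+1+\omega)$, condition (2.3) for $\theta_0$ is equivalent to

$$\frac{1+\omega}A\,\Lambda\ \ge\ \frac{\theta_0(\kappa)}{\theta_0(\kappa')}=1+\frac A{1+\omega'}\cdot\frac{\gamma-\gamma'}{2+\gamma}. \tag{A.12}$$

*Assertion 1.* For $d\ge2$ we have $\omega\ge\omega'\ge\max\{1,\alpha^*\}$, and so $\theta_0(\kappa')\ge1/2$. A term of (2.2) thus satisfies the required inequality if it is at least $2A/(A+1+\omega)$. This holds for $F_0=2A/(2+\omega)$. It holds for the first entry of (2.2) because

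$$(A+\omega/2)(A+1+\omega)-2A(1+\omega)=\alpha^*A+\omega(\omega-\alpha^*)/2\ge0.$$

For $j\ge1$ with $j\delta\le\omega/2$, the bounds $\omega\ge1$ and $1+\omega\ge A$ give

$$\frac{1+\omega}AF_j-1\ge\frac{j\delta}A+\frac{\omega/2-j\delta}{(j+1)(1+\omega)}\ge\frac{j^2\delta}{(j+1)A}+\frac1{4(j+1)}\ge\frac12\sqrt{\frac\delta A}.$$

Also $(\gamma-\gamma')/(2+\gamma)\le\delta/(2+\delta)\le\sqrt{\delta/8}$. Hence (A.12) holds when $A^3\le2(1+\omega')^2$, and the worst case is $\kappa'=\kappa^*$. Finally, $1+\omega'\ge1+d\max\{1,\alpha^*\}-\alpha^*\ge dA/2$, so $A\le d^2/2$ suffices.

*Assertion 2.* Take $\kappa'=\kappa^*$ and $\kappa=\kappa^*/2$. Then $\delta=2$, $\gamma=2\gamma'$ and $\omega\ge\gamma'\ge\alpha^*\ge25$. Let $2j+1$ be the largest odd integer not exceeding $\sqrt{\alpha^*}$. It is at least $\sqrt{\alpha^*}/2$, and $j\delta\le\omega/2$. Therefore

$$\frac{1+\omega}AF_j\le\Big(1+\frac{2j}A\Big)\frac{2j+2}{2j+1}<1+\frac1{2j+1}+\frac{2j+1}{\alpha^*}\le1+\frac5{2\sqrt{\alpha^*}}.$$

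Since $1+\omega'\le\gamma'$, the right side of (A.12) is at least $1+A/(2+2\gamma')\ge1+\alpha^*/(2\gamma')$. By hypothesis this is at least $1+5/(2\sqrt{\alpha^*})$, so (A.12) fails.

*Assertion 3.* Here $\theta_0(1)=1/3$ and $F_0=4\kappa/(1+\kappa)$. For every $\kappa<1$,

$$1-\theta_0(\kappa)=\frac{2\kappa}{2\kappa+1}>\frac{F_0}3,$$

so (2.3) fails. □

*Proof of Proposition 6.1.* Use Lemma A.3 with $\kappa=\kappa_*$, $\kappa'=\kappa^*$ and $a=N^{-\kappa_*/(2\kappa_*+d)}$. Compare $\xi=0$ with the problem in which a single $\xi_B$ equals $-2\Delta$. The Kullback–Leibler divergence of the latter from the former, over $N$ triples, is at most $36Nh^d\Delta^2\le36c_2^2$. Their total variation distance is thus below $1/4$.

Under $\xi=0$, it follows that with probability at least $1/2$, arm 2 survives to time $N$ almost everywhere on $U\cap B$. Summing over $B$ gives

$$ER_N(\eta)\ge N\pi\Delta|U|/2\ge C^{-1}\pi Na^A=C^{-1}\pi N^{\theta_0(\kappa_*)}.\qquad\square$$

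## Appendix B: A univariate example

Take $d=\alpha^*=\kappa^*=1$ and $\kappa_*=1/3$. With known smoothness, the minimax exponent on $\mathcal P(\kappa,1)$ is $1/(2\kappa+1)$. Suppose we insist on the optimal exponent $1/3$ for Lipschitz problems. The first entry of (2.2) equals $(1+3\kappa)/2$, so Theorem 5.2 forces the exponent at $\kappa$ to be at least

$$\theta(\kappa)=\frac{5-3\kappa}6.$$

This target is feasible. Indeed, $\theta(\kappa')\ge1/3$ and $F_0\ge(1+3\kappa)/2$ on $[1/3,1]$, which handles the first entry of (2.2) and $j=0$. For admissible $j\ge1$, we have $F_j\ge(A+\delta)/(1+\omega)=2\kappa'$, and

$$2\kappa'\theta(\kappa')\ge\frac{1+3\kappa'}6\ge1-\theta(\kappa),$$

because $(6\kappa'-1)(1-\kappa')\ge0$.

By Theorem 5.1, a single rule attains this entire curve. In particular, among elimination rules that are rate-optimal for Lipschitz rewards up to logarithms, the best regret exponent at $\kappa=1/2$ is exactly $7/12$, compared with $1/2$ when the smoothness is known.
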